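# The Chow parameters are optimal among small families of statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear threshold function (LTF) on $\{-1,1\}^n$ is determined by its $n+1$ Chow parameters. De, Diakonikolas, Feldman and Servedio showed that quasi-polynomial precision in these parameters determines it to error $\epsilon$, and that polynomial precision does not suffice in their setting. We ask whether a different fixed family of statistics would do better.

Our main result is that no family of moderate size does. For $n\ge 1/\epsilon$ and any $n^{\log^{c}(1/\epsilon)}$ bounded statistics, there are two $\epsilon$-far LTFs on which every statistic agrees to within $\epsilon^{\Omega(\log\log(1/\epsilon))}$. We complement this with an upper bound: the Chow parameters attain this precision, up to the constant in the exponent, and the Fourier coefficients of degree at most $\log^{1+\gamma}(1/\epsilon)$ need only the polynomial precision $\epsilon^{O(1/\gamma)}$.

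Consequently, learning LTFs to error $1/n$ under the uniform distribution has complexity $n^{\Theta(\log\log n)}$ with non-adaptive statistical queries or with non-interactive local privacy. With interaction, it is known to be polynomial.

## 1 Introduction

### 1.1 Background and motivation.

An LTF is a function $f(x)=\mathrm{sign}(w\cdot x-\theta)$ on $\{-1,1\}^n$. Its *Chow parameters* are $\mathbf E[f]$ and $\mathbf E[f(x)x_i]$ for $i\in[n]$, with $x$ uniform. Chow [Cho61] proved that no other function with values in $[-1,1]$ has the same parameters. Algorithms see only estimates of them, so applications need a robust form of this theorem.

Write $\mathrm{dist}(f,g)=\mathbf E|f-g|$. For a linear space $V$ of real functions on the cube, which we regard as a family of statistics, define
$$\Delta_V(f,g)=\max\{\mathbf E[(f-g)\phi]:\ \phi\in V,\ \|\phi\|_2\le1\}.$$
We write $\Delta_d$ when $V$ consists of the polynomials of degree at most $d$. Thus $\Delta_1$ is the Euclidean distance between the vectors of Chow parameters.

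De, Diakonikolas, Feldman and Servedio [DDFS14] proved that if $f$ is an LTF, $g$ takes values in $[-1,1]$, and $\mathrm{dist}(f,g)\ge\epsilon$, then $\Delta_1(f,g)\ge\epsilon^{O(\log^2(1/\epsilon))}$. They also showed that the bound cannot be improved to $\epsilon^{o(\log\log(1/\epsilon))}$. That argument concerns linear statistics only, and it does not produce a $g$ that is an LTF. This leaves a question that we have not seen asked.

> **Question.** Is the superpolynomial loss a defect of the Chow parameters? Could some other small family of statistics, fixed in advance, separate all $\epsilon$-far pairs of LTFs by $\mathrm{poly}(\epsilon)$?

**Prior work.** Earlier robust versions of Chow's theorem appear in [BDJ+98, Gol06, OS11]. The bound of [DDFS14] is the best published one we know, and it is still the one used in [DIM26]. Diakonikolas and Kane [DK19] use higher-degree coefficients to determine higher-degree threshold functions, which is a different aim from improving the precision for LTFs. Peres's noise sensitivity bound [Per04] yields polynomial precision for LTFs from $O(1/\epsilon^2)$ Fourier levels.

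The question is also one about interaction in learning. LTFs can be learned with polynomially many adaptive statistical queries [BFKV98, DV04]. Lower bounds for non-adaptive queries are known for the specially designed class of masked parities [KLN+11], and for LTFs when the marginal distribution is unknown and chosen adversarially [DF19, DaF20]. These bounds do not apply to LTFs under the uniform distribution.

### 1.2 Our results.

Throughout, logarithms are in base 2, $\epsilon$ is smaller than a suitable absolute constant, and
$$k=\log(1/\epsilon).$$

**Theorem 1 (Main).** *There is an absolute constant $c>0$ with the following property. Let $n\ge1/\epsilon$, and let $V$ be any space of functions on $\{-1,1\}^n$ with $\dim V\le n^{k^c}$. Then there are LTFs $f,g$ with*
$$\mathrm{dist}(f,g)\ge\epsilon\qquad\text{and}\qquad\Delta_V(f,g)\le\epsilon^{c\log k}.$$

The second theorem shows that both the precision and the dimension in Theorem 1 have the right form.

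**Theorem 2 (Robustness from higher levels).** *There is an absolute constant $C$ with the following property. Let $f$ be an LTF and let $g:\{-1,1\}^n\to[-1,1]$ satisfy $\mathrm{dist}(f,g)\ge\epsilon$. Then*

1. *$\Delta_1(f,g)\ge\epsilon^{C\log k}$;*
2. *$\Delta_d(f,g)\ge\epsilon^{C/\gamma}$ whenever $0<\gamma\le1$ and $d\ge k^{1+\gamma}$.*

So the $n+1$ Chow parameters are as robust as any $n^{k^c}$ statistics, up to a constant in the exponent. For $n\ge 1/\epsilon$, the least dimension of a polynomially robust family is $n^{k^{\Theta(1)}}$. Section 7 gives the consequences for learning.

### 1.3 The main structural result.

Theorem 1 follows by placing one pair of LTFs on a random set of coordinates.

**Theorem 3 (Main structural result).** *There is an absolute constant $0<c_0\le 1/2$ such that, for $d=\lfloor k^{c_0}\rfloor$, there are LTFs $f,g$ on $O(k\log k)$ variables with*
$$\mathrm{dist}(f,g)\ge\epsilon\qquad\text{and}\qquad\Delta_d(f,g)\le\epsilon^{c_0\log k}.$$

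**Discussion.** Two features matter for Theorem 1. Both functions are LTFs, and the exponent does not deteriorate as $d$ grows. Matching $d$ levels hides the pair from an arbitrary statistic only to precision about $n^{-d/2}$, so a constant $d$ would give nothing superpolynomial when $n=1/\epsilon$.

**Techniques.** The proof of Theorem 3 runs a secret-shared computation inside a hyperplane section of the cube. The sharing of wires follows the private circuits of Ishai, Sahai and Wagner [ISW03]. Our encoding of large integers is a simple variant of an idea of Sherstov [She19]. The chain of growing weights descends from Beigel [Bei94] and Håstad [Hås94]. We pack the chain into few variables using Wenger's point-line configuration [Wen91], much as graphs without short cycles are used for batch codes [RSDG16].

The proof of Theorem 2 combines the dissociated sets and Hölder argument of Tao and Vu [TV09] with weight reduction by simultaneous Diophantine approximation, in the spirit of Frank and Tardos [FT87].

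**Organization.** Section 2 collects standard facts. Sections 3 and 4 prove Theorem 3. Section 5 proves the approximation result behind Theorem 2, and Section 6 deduces Theorems 1 and 2. Section 7 treats learning, and Section 8 lists open problems.

## 2 Mathematical Preliminaries

### 2.1 Facts about polynomials.

For a $0/1$ vector $y$, we write $|y|$ for its Hamming weight.

**Fact 4 (Symmetrization [MP69]).** *Let $P(s,y,y')$ have degree at most $d$. Its average over the $0/1$ vectors with $|y|=j$ and $|y'|=j'$ is a polynomial of total degree at most $d$ in $(s,j,j')$.*

**Fact 5 (Extrapolation).** *Let $P$ have degree at most $d$ on $\{0,1\}^r$, and let $z$ have independent coordinates of mean $\pi$. Then*
$$\mathbf E P(z)=\sum_{|y|\le d}\lambda_{|y|}(r,\pi)P(y),\qquad\text{where}\quad \lambda_j(r,\pi)=\sum_{h=j}^{d}(-1)^{h-j}\binom{r-j}{h-j}\pi^h .$$

*Proof.* Write $P=\sum_{|S|\le d}a_S\prod_{i\in S}z_i$. Substitute $a_S=\sum_{Y\subseteq S}(-1)^{|S|-|Y|}P(1_Y)$ into $\mathbf EP=\sum_S a_S\pi^{|S|}$. ∎

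**Fact 6 (Interpolation).** *Let $d$ be even. There are rationals $\alpha_a,\beta_j$, computable in time $\mathrm{poly}(d)$, such that every univariate $P$ of degree at most $d$ satisfies*
$$P'(0)=\sum_{j=0}^d\beta_jP(j),\qquad \sum_{a=0}^{d-1}\mathrm{sign}\big(a-\tfrac{d-1}2\big)P(a)=\sum_{a=0}^{d-1}\alpha_aP'(a).$$

*Proof.* Both follow from Lagrange interpolation. In the second identity, the left side vanishes on constants, so it is a linear functional of $P'$. ∎

### 2.2 Probabilistic facts.

We use Hoeffding's bound $\Pr[|w\cdot x|>a]\le2\exp(-a^2/2\|w\|^2)$. Let
$$Q(w)=\sup_\theta\Pr[|w\cdot x+\theta|\le1/2].$$
Deleting coordinates does not decrease $Q$, and a concatenation satisfies $Q(w,w')\ge Q(w)Q(w')/2$. We write $w^{(L)}$ for the concatenation of $L$ copies of $w$, and $\|w\|_{\mathbb T}$ for the Euclidean distance from $w$ to the integer lattice.

**Fact 7 (Esseen [Ess66]).** *Let $\Phi_w(t)=\prod_i|\cos(\pi tw_i)|$. Then*
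$$Q(w)\le O(1)\int_0^1\Phi_w(t)\,dt\le O(1)\int_0^1e^{-2\|tw\|_{\mathbb T}^2}\,dt.$$
*Conversely, $\int_0^1\Phi_w(t)^L\,dt\le O(Q(w^{(L)}))$ for even $L$.*

The converse holds because $\int_{\mathbb R}\Phi_w(t)^Le^{-\pi t^2}dt=\mathbf E\exp(-\pi(w^{(L)}\cdot x)^2/4)$.

## 3 Proof overview of the main structural result

Let $Z$ be the set of Boolean solutions of a system of integer linear equations $E_1=E_2=\dots=0$. Let $h$ be an affine form with no zero on the cube. For large $T$, the LTFs
$$f=\mathrm{sign}\Big(\sum_{i\ge1}T^iE_i+h\Big),\qquad g=\mathrm{sign}\Big(\sum_{i\ge1}T^iE_i-h\Big)\tag{1}$$
satisfy $f-g=2\cdot1_Z\cdot\mathrm{sign}(h)$. We therefore seek a set $Z$ of density $2^{-O(m)}$ on which $\mathrm{sign}(h)$ has correlation $m^{-\Omega(m)}$ with every low-degree monomial. Here $m=\Theta(k)$.

Linear equations can simulate a circuit, and secret sharing hides the simulation from low-degree polynomials (Section 4.1). This lets $Z$ carry any weighting that a small circuit can count. Each added variable may halve the density, however. The circuit must therefore be much smaller than the $m\log m$ bits of precision to which the correlations have to cancel.

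We meet this constraint in two steps. Section 4.2 gives a cancellation identity that involves only sparse points, with coefficients of the form (short rational)$\,\times\,d^{-i}$. Section 4.3 produces the factors $d^{-i}$ as probabilities of rare events on extra variables. Those variables are almost unconstrained, so they cost very little density.

## 4 Proof of Theorem 3

In this section Boolean variables take values in $\{0,1\}$. This changes neither degrees nor the class of LTFs. A *character* is a parity function with values $\pm1$.

### 4.1 Hiding a computation in a hyperplane.

**Lemma 8.** *Let $\mathcal C(e,w)$ be a circuit of size $S$, counting inputs, and let $d\ge1$. There are an integer $\Gamma_0\ge1$ and a system of integer linear equations, in $e$ and $\mathrm{poly}(S,d)$ new Boolean variables $y$, with these properties.*

1. *For every $e$, the number of solutions $y$ is $\Gamma_0\cdot\#\{w:\mathcal C(e,w)=1\}$.*
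2. *Let $\chi(e,y)$ be a character on $j\le d$ variables. There is a function $\tilde\chi(e)\in[-1,1]$ of at most $j$ variables that equals the average of $\chi(e,y)$ over the solutions $y$ whenever a solution exists.*

*Proof.* Assume the gates are NOT gates and AND gates with two distinct input wires. The *half-adder* equation $a+b=2c+c'$ forces $c=a\wedge b$ and $c'=a\oplus b$.

Give every wire, including every input wire, $d+1$ variables called its *shares*. Their XOR represents its value. For each AND gate, use half-adders to compute all products of a share of one input with a share of the other. Call the bits of $e$, the shares and the outputs of these half-adders *primary*.

An accepting computation is described by parity checks on primary variables:

- the shares of the wire for $e_i$ have XOR $e_i$;
- the input and output shares of a NOT gate together have XOR 1;
- the products and the output shares of an AND gate together have XOR 0;
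- the shares of the output wire have XOR 1.

To impose a check $u_1\oplus\dots\oplus u_r=\beta$, introduce an $r\times(d+1)$ matrix of new variables. Require row $i$ to have parity $u_i$, the first column to have parity $\beta$, and the other columns to have parity 0. Compute each of these parities by a chain of half-adders, whose variables are functions of that row or column alone.

There are $2^{(r-1)d}$ valid matrices if the check holds, and none otherwise. Each wire value has $2^d$ sharings. This proves (1).

For (2), fix $e$ and an accepted $w$, and take a uniform solution representing them. Each variable of $\chi$ is primary, or is a function of one row or one column of a matrix. In every matrix, some column is not among the at most $d$ columns that arise this way. The other $d$ columns are independent and uniform subject to their own parities, whatever the $u_i$ are. Row $i$ is determined by those columns and $u_i$.

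Hence the $j$ variables of $\chi$ can be sampled from fresh randomness and at most $j$ primary variables. These involve at most $j$ bits of $e$ and at most $d$ shares of each wire. Such shares are independent uniform bits. So the average of $\chi$ depends only on those bits of $e$, and not on $w$. ∎

Next we encode a large integer so that low-degree polynomials in its bits behave like low-degree polynomials in its value. A *codeword* is $e=(a_0,\dots,a_d,y)$, where the $a_i\in[0,2^L)$ are integers written in binary and $y\in\{0,1\}^d$. Put
$$\mathrm{val}(e)=\sum_ia_i-2^L|y|,\qquad \mathrm{wt}(e)=|y|!\,(d-|y|)!.$$
Note that $\mathrm{val}$ is linear in the bits of $e$.

**Lemma 9.** *For each integer $s\in[0,2^L)$, the codewords of value $s$ have total weight $2^{Ld}d!$. Let $e_s$ be drawn from them in proportion to weight. If $P$ has degree $j\le d$, then $\mathbf EP(e_s)$ is a polynomial in $s$ of degree at most $j$.*

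*Proof.* There are $2^{Ld}$ tuples $(a_i)$ with $\sum a_i\equiv s \pmod{2^L}$. Each forces $|y|=(\sum a_i-s)/2^L\in\{0,\dots,d\}$ and contributes weight $d!$. So the tuple is uniform, and $y$ is uniform given its Hamming weight.

By Fact 4, averaging over $y$ turns $P$ into a polynomial of degree at most $j$ in $s$ and the bits of the $a_i$. Any $d$ of the $a_i$ are independent and uniform for every $s$. Averaging each monomial proves the claim. ∎

**Proposition 10.** *Let $\Lambda:\{0,1\}^M\to[0,2^L)$ be an integer linear form, and let $\mathcal C$ be a circuit of size $S$. For integers $s\in[0,2^L)$ put*
$$\mu(s,x)=\#\{w:\mathcal C(s,\Lambda(x),w)=1\}.$$
*Let $h(s,x)$ be an affine form with no integer zero. Then there are LTFs $f,g$ on $M+M'$ variables, where $M'=\mathrm{poly}(S,L,d)$, and a number $\Gamma\ge2^{-M'}$, with these properties.*

1. *$\mathrm{dist}(f,g)=\Gamma\sum_s\mathbf E_x[\mu(s,x)]$.*
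2. *For every character $\chi$ of degree at most $d$, there is a polynomial $p(s,x)$ of degree at most $d$, bounded by 1 in absolute value on the domain of $\mu$, such that*
$$\mathbf E[(f-g)\chi]=\Gamma\sum_s\mathbf E_x[\mu\cdot\mathrm{sign}(h)\cdot p].$$

*Proof.* Consider the circuit with input a pair of codewords $(e,e')$ and witness $(w,j,j')$ that accepts when

- $\mathrm{val}(e)$ and $\mathrm{val}(e')$ lie in $[0,2^L)$;
- $\mathcal C(\mathrm{val}(e),\mathrm{val}(e'),w)=1$;
- $1\le j\le\mathrm{wt}(e)$ and $1\le j'\le\mathrm{wt}(e')$.

Apply Lemma 8 to it and add the equation $\mathrm{val}(e')=\Lambda(x)$. Define $f,g$ by (1), using the form $h(\mathrm{val}(e),x)$.

The number of solutions with a given $x$ and $\mathrm{val}(e)=s$ is $\Gamma_0(2^{Ld}d!)^2\mu(s,x)$. This gives the first property with $\Gamma=2^{1-M'}\Gamma_0(2^{Ld}d!)^2$.

In a uniform such solution, $e$ and $e'$ are independent and distributed as $e_s$ and $e_{\Lambda(x)}$. Write $\chi=\chi_1(x)\chi_2(e,e',y)$. Its average over these solutions is
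$$p(s,x)=\chi_1(x)\,\mathbf E\,\tilde\chi_2(e_s,e_{\Lambda(x)}).$$
This is bounded by 1 on the whole domain. By Lemma 9 and the linearity of $\Lambda$, it has degree at most $d$. ∎

### 4.2 A cancellation identity on sparse points.

Let $d$ be a large power of 2, and let $q\in[3d^2,6d^2]$ be prime. Let $m$ be a multiple of $q^3$ with $2q^3\le m\le2^d$. Every $\mathrm{poly}(d)$ below is a fixed polynomial, independent of $m$. A positive integer $G$ will be chosen in Section 4.4.

Call a line in $\mathbb F_q^3$ *admissible* if its direction is $(1,a,a^2)$ for some $a$. There are $q^3$ admissible lines, and $q$ of them pass through each point.

Take $m/q^3$ disjoint copies of this configuration. Number the points $P_1,\dots,P_m$ by cycling through the copies, so that consecutive points lie in different copies. Introduce one Boolean variable for each point and each admissible line, giving a vector $b\in\{0,1\}^{2m}$.

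An *$i$-atom* is a set of $q$ variables: an admissible line through $P_i$, together with its points other than $P_i$. We identify atoms with their indicator vectors.

**Claim 11.** *The $q$ different $i$-atoms are pairwise disjoint. Any atom intersects at most one $i$-atom.*

*Proof.* Two lines through $P_i$ share no other point, which gives the first statement.

Suppose an atom with line $\ell'$ intersects the $i$-atom with line $\ell$. Then $\ell'$ meets $\ell\setminus\{P_i\}$. If $P_i\in\ell'$, this forces $\ell=\ell'$. Otherwise, two such lines $\ell$ would form a triangle with $\ell'$. Its three directions would be distinct and coplanar, contradicting the Vandermonde determinant. ∎

Put $W_i=-G(-d)^{i-1}$. Give the variable of $P_i$ weight $-W_i$, and the variable of a line $\ell$ weight $\sum_{P_i\in\ell}W_i$. Every $i$-atom then has weight $W_i$.

Add an integer coordinate $s$ of weight 1, with unit vector $\mathbf e_0$. Let $H(s,b)$ be the resulting linear form. We use the following objects.

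- A *$1$-move* is $G\mathbf e_0$ plus one $1$-atom. For $i\ge2$, an *$i$-move* is a sum of $d$ distinct $(i-1)$-atoms and one $i$-atom. The form $H$ vanishes on every move.
- A *configuration* $\tau$ is a set of at most $d$ moves, no two of which share a Boolean variable.
- A *state* is a pair $\xi=(\tau,a)$ with $a\in\{0,\dots,d-1\}$. Its *position* $v(\xi)$ is $a\mathbf e_0$ plus the sum of the moves in $\tau$.

Thus $H(v(\xi))=a$. Set
$$h=H-\tfrac{d-1}2,\qquad \varsigma(\xi)=\mathrm{sign}(h(v(\xi)))=\mathrm{sign}\big(a-\tfrac{d-1}2\big).$$

A configuration $\tau$ contains at most $d(d+1)$ atoms. By Claim 11, for each $i$ at least $d^2$ of the $i$-atoms are disjoint from it. Let $\mathcal A_i(\tau)$ be the first $d^2$ of these, and let $\mathcal A_0(\tau)=\emptyset$.

A *record* is a tuple $\iota=(\tau,a,i,\sigma,\sigma')$ in which

- $(\tau,a)$ is a state and $i\in[m]$;
- $\sigma$ is a set of $j\le d$ disjoint $i$-moves with atoms from $\mathcal A_{i-1}(\tau)\cup\mathcal A_i(\tau)$;
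- $\sigma'\subseteq\tau\cup\sigma$ has at most $d$ elements.

Its *level* is $i_\iota=i$, its *target* is the state $\xi_\iota=(\sigma',a)$, and its *coefficient* is
$$\gamma_\iota=(-1)^{i-1}\,\alpha_a\,\beta_j\,\lambda_{|\sigma'|}(|\tau|+j,1)\big/n_{i,j}.$$
Here $n_{i,j}$ is the number of choices of $\sigma$ of size $j$. It equals $\binom{d^2}{j}$ for $i=1$, and $\binom{d^2}j\frac{(d^2)!}{(d!)^j(d^2-dj)!}$ for $i\ge2$.

Since $\log m\le d$, listing atoms describes any state or record in $\mathrm{poly}(d)$ bits. Validity, targets and coefficients are computable in time $\mathrm{poly}(d)$. The coefficients have a common denominator of $\mathrm{poly}(d)$ bits. Neither the descriptions nor the coefficients depend on $G$.

**Lemma 12.** *Let $p(s,b)$ have degree at most $d$, with $|p|\le1$ for Boolean $b$ and integers $0\le s<dG+d$. Then*
$$\Big|\sum_\xi\varsigma(\xi)\,p(v(\xi))-\frac1G\sum_\iota\gamma_\iota\,d^{-(i_\iota-1)}\,p(v(\xi_\iota))\Big|\le2^{\mathrm{poly}(d)}d^{-m}.$$

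*Proof.* Fix a state $\xi=(\tau,a)$ with position $v$. Let $p_0(j)=p(v+j\mathbf e_0)$. For $i\ge1$, let $p_i(j)$ be the average of $p$ at $v$ plus $j$ distinct random atoms of $\mathcal A_i(\tau)$. By Fact 4, each $p_i$ is a polynomial of degree at most $d$. Put $D_i=D_i(\xi)=p_i'(0)$.

For $i\ge2$, let $F_i(j,j')$ be the average of $p$ at $v$ plus $j$ atoms of $\mathcal A_{i-1}(\tau)$ and $j'$ atoms of $\mathcal A_i(\tau)$. The two families are disjoint because they lie in different copies. Define $F_1$ in the same way, with $j\mathbf e_0$ in place of the first group of atoms.

Each $F_i$ has total degree at most $d$, and $F_i(j,0)=p_{i-1}(j)$, $F_i(0,j')=p_i(j')$. Put $t_1=G$ and $t_i=d$ for $i\ge2$. Applying Fact 6 to $j\mapsto F_i(t_ij,j)$ gives
$$t_iD_{i-1}+D_i=\sum_{j=0}^d\beta_jF_i(t_ij,j).$$
These equations telescope to
$$D_0=\frac1G\sum_{i=1}^m(-d)^{-(i-1)}\sum_{j=0}^d\beta_jF_i(t_ij,j)+\frac{D_m}{W_m}.\tag{2}$$

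By symmetry, $F_i(t_ij,j)$ is the average, over the $n_{i,j}$ choices of $\sigma$, of $p$ at $a\mathbf e_0$ plus all the moves of $\tau\cup\sigma$. As a function of which of those moves are included, $p$ has degree at most $d$. Fact 5 with $\pi=1$ therefore writes this value as
$$\sum_{\sigma'\subseteq\tau\cup\sigma,\ |\sigma'|\le d}\lambda_{|\sigma'|}(|\tau|+j,1)\,p(v(\sigma',a)).$$

Now multiply (2) by $\alpha_a$ and sum over all states. By Fact 6, the left side becomes $\sum_\xi\varsigma(\xi)p(v(\xi))$. The double sum becomes the sum over records in the statement.

The remainder is $\sum_\xi\alpha_aD_m(\xi)/W_m$. There are $2^{\mathrm{poly}(d)}$ states, $|D_m|\le\sum_j|\beta_j|$ by Fact 6, and $|W_m|\ge d^{m-1}$. This gives the bound. ∎

### 4.3 Tiny coefficients from rare events.

For $0\le j<\lceil\log m\rceil$, let $z^j$ be a block of $r_j=2^j\log d$ new Boolean variables. Let $z$ be their concatenation, which has at most $2m\log d$ variables.

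**Lemma 13.** *There are functions $\phi_1(z),\dots,\phi_m(z)$ such that*
$$\mathbf E_z[\phi_iP]=d^{-(i-1)}\,\mathbf E_z[P]\qquad\text{whenever }\deg P\le d.$$
*Moreover, $2^{d^2}\phi_i(z)$ is an integer, computable in time $\mathrm{poly}(d)$ from $i$ and the Hamming weights $|z^j|$.*

*Proof.* Let $\psi_j=\lambda_{|z^j|}(r_j,1/2)$ if $|z^j|\le d$, and let $\psi_j=0$ otherwise. This is an integer multiple of $2^{-d}$. Fact 5 says that $\mathbf E_{z^j}[\psi_jP]=2^{-r_j}\mathbf E_{z^j}[P]$.

Let $\phi_i$ be the product of $\psi_j$ over the positions $j$ of the ones in the binary expansion of $i-1$. Applying the identity one block at a time proves the lemma. ∎

### 4.4 Completing the proof.

Encode states and records by unique binary strings, with records of a fixed length $R=\mathrm{poly}(d)$. Choose a positive integer $A\le2^{\mathrm{poly}(d)}$ such that $A\gamma_\iota\phi_i(z)$ is always an integer and $|\gamma_\iota\phi_i(z)|\le A$. Set $G=2^{R+1}A$ and
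$$\omega(\xi,z)=1-\frac{\varsigma(\xi)}G\sum_{\iota:\,\xi_\iota=\xi}\gamma_\iota\,\phi_{i_\iota}(z)\ \in\ [1/2,3/2].$$

Let $p(s,b,z)$ have degree at most $d$ and be bounded by 1 for Boolean $b,z$ and integers $0\le s<dG+d$. Lemma 13, followed by Lemma 12 applied to $\mathbf E_zp$, gives
$$\Big|\sum_\xi\mathbf E_z\big[\omega(\xi,z)\,\varsigma(\xi)\,p(v(\xi),z)\big]\Big|\le2^{\mathrm{poly}(d)}d^{-m}.\tag{3}$$

Define
$$\mu(s,b,z)=AG\sum_{\xi:\,v(\xi)=(s,b)}\omega(\xi,z).$$
We check that $\mu$ has the form required by Proposition 10, with $x=(b,z)$ and $S,L=\mathrm{poly}(d)$.

*Witnesses.* For a string $\iota\in\{0,1\}^R$, let $N(\xi,\iota,z)=2A^2-\varsigma(\xi)A\gamma_\iota\phi_{i_\iota}(z)$ if $\iota$ encodes a record with target $\xi$. Otherwise let $N(\xi,\iota,z)=2A^2$. These are positive integers, and their sum over $\iota$ is $AG\,\omega(\xi,z)$. So $\mu(s,b,z)$ counts the triples $(\xi,\iota,j)$ with
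$$v(\xi)=(s,b)\qquad\text{and}\qquad1\le j\le N(\xi,\iota,z).$$

*The linear form.* The Boolean part of a position has at most $K=d(d+1)q$ ones. A vector $b$ equals such a sparse vector if and only if the two have the same power sums $\sum_ii^rb_i$ for $r=0,\dots,K$. Indeed, $r=0$ gives equal support sizes, and Newton's identities then give equal supports.

The power sums of $b$ and the weights $|z^j|$ are $\mathrm{poly}(d)$ nonnegative integer linear forms, each with $\mathrm{poly}(d)$ bits. Let $\Lambda(b,z)$ have them as its digits in a sufficiently large base. Choose $L=\mathrm{poly}(d)$ so that $2^L$ exceeds $dG+d$ and all values of $\Lambda$. A triple can now be verified from $s$ and $\Lambda(b,z)$ in time $\mathrm{poly}(d)$, hence by a circuit of size $\mathrm{poly}(d)$.

Apply Proposition 10 with the form $h$, which takes half-integer values at integer points. There are at least two states and $\omega\ge1/2$, so
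$$2\ge\mathrm{dist}(f,g)\ge\Gamma\,2^{-2m}AG\ge2^{-2m-\mathrm{poly}(d)}.$$
By (3) and the bound $\Gamma2^{-2m}AG\le2$, every Fourier coefficient of $f-g$ of degree at most $d$ has absolute value at most $2^{\mathrm{poly}(d)}d^{-m}$. There are $O(m\log d)+\mathrm{poly}(d)$ variables, and hence $2^{\mathrm{poly}(d)}$ such coefficients.

It follows that there is an absolute constant $C_0\ge7$ such that, if $m\ge d^{C_0}$, the LTFs have $O(m\log d)$ variables and
$$\mathrm{dist}(f,g)\ge2^{-3m},\qquad\Delta_d(f,g)\le d^{-m/2}.$$

Given $\epsilon$, let $d$ be the largest power of 2 with $d^{C_0}\le k/6$. Let $m$ be a multiple of $q^3$ in $[k/6,k/3]$. For small $\epsilon$, such an $m$ exists and satisfies $2q^3\le m\le2^d$. Then $\mathrm{dist}(f,g)\ge\epsilon$ and $\Delta_d(f,g)\le\epsilon^{(\log d)/12}$, with $d\ge k^{1/(2C_0)}$. Since $\Delta_d$ is nondecreasing in $d$, Theorem 3 holds with $c_0=1/(24C_0)$. ∎

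## 5 Reducing the weights of a linear form

### 5.1 Proof overview.

As in [DDFS14], let $P_1$ denote truncation to $[-1,1]$. Given an affine form $\ell$, we construct a polynomial $p$ of small norm with $P_1(p)=P_1(\ell)$ at almost every point.

If a multiple $tw$ of the weight vector is close to a nonzero integer vector, we can shrink $w$ while preserving $P_1(\ell)$. We find $t$ by a pigeonhole argument in dimension $O(k)$. Setting aside $O(r^2k)$ variables, on which $p$ may depend arbitrarily, lowers that dimension to $O(k/\log 2r)$.

Throughout this section, $r\le k$ is either 1 or a positive even integer, and
$$\kappa=k/\log(2r).$$
Note that $2^k=(2r)^\kappa\le k^{2\kappa}$.

**Proposition 14.** *Let $\ell$ be an affine form with $\Pr[|\ell|\le1/2]\ge\epsilon/4$. There are a number $W_0$ with $1/\epsilon\le W_0\le k^{O(\kappa)}$ and a polynomial $p$ such that*
$$\|p\|_2\le2W_0^2,\qquad\Pr[P_1(p)\ne P_1(\ell)]\le4W_0^{-8}.$$
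*The degree of $p$ is at most 1 if $r=1$, and at most $2r^2k$ otherwise.*

### 5.2 Three lemmas.

Say that a vector $u$ *spans* $w$ if every $w_i$ is within distance 1 of a $\{-1,0,1\}$-combination of the entries of $u$.

A set $R$ of coordinates of $u$ is *$r$-free* if $|\sum_{j\in R}a_ju_j|>1$ for every nonzero integer vector $a$ with all $|a_j|\le r$. In that case, let $B_j$ be independent sums of $r$ random signs. Distinct vectors $(B_j)_{j\in R}$ give values of $\sum_{j\in R} u_jB_j$ more than 2 apart. Therefore
$$Q(u^{(r)})\le\Big(2^{-r}\tbinom r{\lfloor r/2\rfloor}\Big)^{|R|}\le(r+1)^{-|R|/2}.\tag{4}$$

**Lemma 15.** *Suppose $Q(w)\ge\epsilon/4$. There are a set $J$ of at most $2r^2k$ coordinates and a vector $u$ with at most $2k$ entries such that $u$ spans $(w_i)_{i\notin J}$ and $Q(u^{(r^2)})=\Omega(\epsilon)$. If $r=1$, we may take $J=\emptyset$.*

*Proof.* By the first inequality in (4), a 1-free set for $w$ has at most $k+2\le2k$ elements. A maximal one spans $w$. This settles $r=1$.

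For even $r$, put $L=r^2$. Successively remove sets $R_1,\dots,R_L$, each a maximal 1-free subset of the coordinates that remain. Let $J$ be their union. Every $w_{R_s}$ spans $(w_i)_{i\notin J}$. By Fact 7 and Hölder's inequality,
$$\frac\epsilon4\le O(1)\int_0^1\prod_{s=1}^L\Phi_{w_{R_s}}\le O(1)\max_s\int_0^1\Phi_{w_{R_s}}^L\le O(1)\max_sQ\big(w_{R_s}^{(L)}\big).$$
Take $u$ to be a maximizing $w_{R_s}$. ∎

**Lemma 16.** *Suppose $u$ has at most $2k$ entries and spans $w$, and that $Q(w)\ge\epsilon^2$ and $Q(u^{(r^2)})\ge\epsilon^2$. Let $v=(w,u^{(r^2)})$ and $0<\rho\le1/k$. Then $\|tv\|_{\mathbb T}\le\rho$ for some $t\in[\rho^{C_1\kappa},1/8]$, where $C_1$ is an absolute constant.*

*Proof.* Let $R$ be a maximal $r$-free set for $u$. By (4), $|R|=O(\kappa)$. Maximality and spanning give relations
$$a_ju_j=\sum_{h\in R}a_{jh}u_h+e_j,\qquad w_i=\sum_jc_{ij}u_j+e'_i.\tag{5}$$
The coefficients are integers with $1\le a_j\le r$, $|a_{jh}|\le r$ and $|c_{ij}|\le1$. The errors satisfy $|e_j|,|e_i'|\le1$.

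Since $Q(v)\ge\epsilon^4/2$, Fact 7 shows that
$$\mathcal T=\{t\in[0,1]:\|tv\|_{\mathbb T}^2\le2k\}$$
has measure at least $\epsilon^5$.

Let $y_j(t)\in[-1/2,1/2)$ be congruent to $tu_j$ modulo 1. Cut $\mathbb R$ into intervals of length $k^{-4}$. Partition $\mathcal T$ according to

- the intervals containing $t$ and each $y_h(t)$ for $h\in R$;
- the integer vector $(\lfloor4r\,y_j(t)\rfloor)_j$.

On $\mathcal T$ we have $r^2\sum_jy_j(t)^2\le2k$. The integer vector therefore has $\ell_1$-norm at most $10k$, and it has at most $2k$ entries, so it takes $2^{O(k)}$ values. There are thus $k^{O(\kappa)}$ classes, and some class $\mathcal T'$ has measure at least $k^{-O(\kappa)}$.

Fix $t_0\in\mathcal T'$. For $t\in\mathcal T'$, put $s=t-t_0$ and $\eta_j=y_j(t)-y_j(t_0)$. Then $\eta_j\equiv su_j\pmod1$ and $|\eta_j|\le1/(4r)$. Also $|s|\le k^{-4}$ and $|\eta_h|\le k^{-4}$ for $h\in R$.

By (5), the number $a_j\eta_j-\sum_ha_{jh}\eta_h-se_j$ is an integer. Its absolute value is at most $1/4+3k^{-2}<1$, so it is zero. Hence every $\eta_j$ is a fixed linear function of $(s,(\eta_h)_{h\in R})$, and $|\eta_j|\le3k^{-2}$. Again by (5), $sw_i$ is congruent modulo 1 to $\sum_jc_{ij}\eta_j+se'_i$, which has absolute value at most $7/k<1/2$.

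So, as $t$ ranges over $\mathcal T'$, the residue of $(t-t_0)v$ with coordinates in $[-1/2,1/2)$ stays in a fixed linear space of dimension at most $|R|+1$. Its norm is at most $\|tv\|_{\mathbb T}+\|t_0v\|_{\mathbb T}\le2\sqrt{2k}$.

Cover the ball of that radius in this space by $\rho^{-O(\kappa)}$ balls of diameter $\rho$. For a large enough $C_1$, one of them receives a subset of $\mathcal T'$ of measure greater than $\rho^{C_1\kappa}$. That subset contains points $t_1,t_2$ with $\rho^{C_1\kappa}\le t_2-t_1\le k^{-4}$. Take $t=t_2-t_1$. ∎

**Lemma 17.** *Let $0<t\le1/8$ and $tw=z+\eta$, where $z$ is an integer vector and $\|\eta\|\le\rho$. Put $w'=w-z/(8t)$. Then $\|w'\|\le\frac78\|w\|+\rho/(8t)$. Moreover, for every $\theta$ there is a $\theta'$ with*
$$\Pr[P_1(w'\cdot x+\theta')\ne P_1(w\cdot x+\theta)]\le2\exp(-1/(32\rho^2)).$$

*Proof.* The norm bound follows from $w'=\frac78w+\eta/(8t)$.

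Let $z_0$ be an integer nearest to $t\theta$, and put $\theta'=\theta-z_0/(8t)$. Write
$$\ell=w\cdot x+\theta,\qquad\zeta=z\cdot x+z_0\in\mathbb Z,\qquad\ell'=w'\cdot x+\theta'=\ell-\zeta/(8t).$$
By Hoeffding's bound, $|\eta\cdot x|\le1/4$ outside an event of the stated probability. In that case $|t\ell-\zeta|\le3/4$.

If $\zeta=0$, then $\ell'=\ell$. If $\zeta\ge1$, then $t\ell\ge\zeta/4$, so $\ell\ge\ell'\ge\zeta/(8t)\ge1$. The case $\zeta\le-1$ is symmetric. ∎

### 5.3 Proof of Proposition 14.

Apply Lemma 15 to the weights of $\ell$, obtaining $J$ and $u$. Write $\ell=w\cdot x_{\bar J}+\theta(x_J)$. Put $W_0=k^{C_2\kappa}$ with $C_2=2C_1+2$, so that $W_0\ge1/\epsilon$.

While $W=\|w\|$ exceeds $W_0$, perform the following step. Set $\rho=1/\log W\le1/k$. We have $\rho^{C_1\kappa}\ge1/W$, because
$$\frac{\log W}{\log\log W}\ge\frac{\log W_0}{\log\log W_0}\ge\frac{C_2\kappa}2\ge C_1\kappa.$$
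Take $t$ from Lemma 16. Apply Lemma 17 with this $t$ to both $w$ and $u^{(r^2)}$, and update $\theta(x_J)$ separately for each $x_J$. Equal entries are rounded equally, so the second vector keeps the form $u^{(r^2)}$.

The new $w$ has norm at most $(7/8+\rho/8)W\le0.9W$, so the process terminates. The failure probability of a step is at most $2\exp(-\log^2W/32)\le W^{-8}$. These probabilities sum to at most $2W_0^{-8}$.

We check that the hypotheses of Lemma 16 persist.

- *Concentration.* Both $Q(w)$ and $Q(u^{(r^2)})$ start at $\Omega(\epsilon)$. A step lowers each by at most its failure probability, so both stay above $\epsilon^2$.
- *Spanning.* Consider a relation $|w_i-\sum_jc_{ij}u_j|\le1$. The same combination of the rounded entries of $tw$ and $tu$ is an integer of absolute value at most $t+\rho\sqrt{2k+1}<1$. It is therefore zero, and the step leaves the value of the combination unchanged.

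At termination, $\|w\|\le W_0$. Truncate each $\theta(x_J)$ to $[-W_0^2,W_0^2]$, and let $p=w\cdot x_{\bar J}+\theta(x_J)$. This truncation changes $P_1(p)$ only where $|w\cdot x_{\bar J}|>W_0^2-1$. By Hoeffding's bound, that event has probability at most $W_0^{-8}$.

Finally, $\|p\|_2\le2W_0^2$ and $\deg p\le\max(1,|J|)$. ∎

## 6 The Main Results

### 6.1 Proof of Theorem 1.

Let $f,g,d$ be as in Theorem 3, on $n_0=O(k\log k)$ variables, and put $\delta=\epsilon^{c_0\log k}$. For $n\ge1/\epsilon$, let $\pi$ place these variables on distinct uniformly random coordinates of $\{-1,1\}^n$, with independent random signs. Call the resulting LTFs $f_\pi$ and $g_\pi$.

They always satisfy $\mathrm{dist}(f_\pi,g_\pi)\ge\epsilon$, so the next lemma implies Theorem 1. Hiding a moment-matching pair by a random symmetry is a standard step; compare [DaF20].

**Lemma 18.** *If $\dim V\le n^{d/2}$, then $\mathbf E_\pi[\Delta_V(f_\pi,g_\pi)^2]\le3\delta^2$.*

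*Proof.* Let $F=f-g$, and let $F^>_\pi$ be the part of $f_\pi-g_\pi$ of degree greater than $d$. The remaining part has norm at most $\delta$.

Let $\|\phi\|_2=1$. The random signs remove all cross terms, so
$$\mathbf E_\pi\langle F^>_\pi,\phi\rangle^2=\sum_{|S|>d}\widehat F(S)^2\,\mathbf E_\pi\widehat\phi(\pi S)^2\le\sum_{|S|>d}\frac{\widehat F(S)^2}{\binom n{|S|}}\le\frac4{\binom n{d+1}}\le4n^{-3d/4}.$$
Here we used $n_0\le n/2$ and $d+1\le k\le n^{1/4}$.

The quantity $\Delta_V$ is the norm of the orthogonal projection onto $V$. Summing over an orthonormal basis of $V$ gives
$$\mathbf E_\pi[\Delta_V(f_\pi,g_\pi)^2]\le2\delta^2+8n^{-d/4}.$$
Since $d=\lfloor k^{c_0}\rfloor$, we have $8n^{-d/4}\le8\epsilon^{d/4}\le\delta^2$ for small $\epsilon$. ∎

### 6.2 Proof of Theorem 2.

Write $f=\mathrm{sign}(\ell)$, where $\ell$ has no zero on the cube. Scale $\ell$ so that
$$\Pr[|\ell|<1/2]\le\epsilon/4\le\Pr[|\ell|\le1/2].$$
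Take $p$ from Proposition 14, and let $\mathcal B$ be the event $P_1(p)\ne P_1(\ell)$.

Outside $\mathcal B$, we have $(f-g)p=|f-g|\,|p|$ and $|p|\ge\min(1,|\ell|)$. By Cauchy–Schwarz, $\mathcal B$ contributes at most $2\|p\|_2\Pr[\mathcal B]^{1/2}\le8\epsilon^2$ in absolute value. Hence
$$\mathbf E[(f-g)p]\ge\tfrac12\big(\epsilon-\tfrac\epsilon2-2\Pr[\mathcal B]\big)-8\epsilon^2\ge\epsilon/8.$$
Dividing by $\|p\|_2$ shows that, for every $d\ge\deg p$,
$$\Delta_d(f,g)\ge\frac\epsilon{16W_0^2}\ge\epsilon^{O(\log k/\log(2r))}.$$

The choice $r=1$ gives part 1. For part 2, first suppose $k^\gamma<8$. Then $\log k<3/\gamma$, and part 1 suffices. Otherwise, let $r$ be the largest even integer with $2r^2\le k^\gamma$. Then $\deg p\le k^{1+\gamma}$ and $\log(2r)\ge(\gamma\log k)/3$, as required. ∎

## 7 Applications to learning theory

An algorithm *learns LTFs to error $\epsilon$* if, for every LTF $f$, it outputs with probability at least $2/3$ a hypothesis within distance $\epsilon$ of $f$. Examples are uniform and noiseless. The hypothesis and the running time are unrestricted.

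A *statistical query* of tolerance $\tau$ is a function $\psi(x,y)\in[-1,1]$. It is answered by any number within $\tau$ of $\mathbf E\,\psi(x,f(x))$. A *non-adaptive* algorithm chooses all its queries before seeing an answer.

In a *non-interactive $\alpha$-locally private* protocol [KLN+11], each user holds one independent example $(x,y)$ and sends one message $o$ with probability $R(o\mid x,y)$. The randomizers $R$ are chosen in advance, possibly using public randomness. They satisfy $R(o\mid x,y)\le e^\alpha R(o\mid x',y')$ for all pairs of examples.

**Theorem 19.** *There is an absolute constant $c>0$ such that the following hold for learning LTFs to error $\epsilon$ when $n\ge1/\epsilon$.*

1. *A non-adaptive algorithm making at most $n^{k^c}$ statistical queries needs tolerance at most $\epsilon^{c\log k}$.*
2. *A non-interactive $\alpha$-locally private protocol needs at least $e^{-\alpha}(1/\epsilon)^{c\log k}$ users.*
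3. *Conversely, $n+1$ non-adaptive queries of tolerance $\epsilon^{O(\log k)}/\sqrt n$ suffice. For $\alpha=1$, so do $\mathrm{poly}(n)(1/\epsilon)^{O(\log k)}$ users.*

*Proof.* Use the random pair $f_\pi,g_\pi$ and the number $\delta$ of Section 6.1, with $3\epsilon$ in place of $\epsilon$. No hypothesis is $\epsilon$-close to both functions. A learner must therefore distinguish them with advantage at least $1/3$, on average over $\pi$.

For part 1, fix the algorithm's random bits. Write each query as $\psi^0(x)+y\phi(x)$, where $|\phi|\le1$, and let $V$ be the span of the functions $\phi$. Let the oracle return the midpoint of the true answers for $f_\pi$ and $g_\pi$ whenever this is valid, and the true answer otherwise.

Suppose $\tau\ge4\delta$. By Lemma 18 and Markov's inequality, the two lists of answers differ with probability at most $3/16<1/3$. So a learner needs $\tau<4\delta$.

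For part 2, fix the public randomness and consider one user. Let $\nu(o)=\min_{x,y}R(o\mid x,y)$. Then $\sum_o\nu(o)\le1$, and messages with $\nu(o)=0$ never occur. Put
$$\phi_o(x)=\frac{R(o\mid x,1)-R(o\mid x,-1)}{2\nu(o)},$$
so that $|\phi_o|\le e^\alpha$. The total variation distance between this user's messages under $f_\pi$ and $g_\pi$ is
$$\tfrac12\sum_o\nu(o)\,\big|\mathbf E[(f_\pi-g_\pi)\phi_o]\big|.$$
Lemma 18, applied to each one-dimensional span, bounds its expectation by $e^\alpha\delta$. Total variation is subadditive over independent users, so at least $e^{-\alpha}/(3\delta)$ users are needed.

For part 3, estimate the Chow parameters to Euclidean error $\eta=\epsilon^{O(\log k)}$, either by direct queries or by randomized response. We then use [DDFS14, Theorem 10]. Given such estimates, its algorithm runs in time $\tilde O(n^2\eta^{-4})$ and, with high constant probability, outputs $g:\{-1,1\}^n\to[-1,1]$ with $\Delta_1(f,g)\le6\eta$. Part 1 of Theorem 2 gives $\mathrm{dist}(f,g)\le\epsilon$. ∎

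At $\epsilon=1/n$, the complexity in both models is thus $n^{\Theta(\log\log n)}$. For statistical queries, this refers to the larger of the number of queries and the inverse tolerance. With interaction, both complexities are polynomial [BFKV98, DV04, KLN+11].

## 8 Conclusions and Open Problems

The superpolynomial loss in the robust Chow theorem persists for every fixed family of up to $n^{\log^c(1/\epsilon)}$ statistics, even when both functions are LTFs. It disappears by Fourier level $\log^{1+\gamma}(1/\epsilon)$. Three questions remain.

- Our constant $c$ is small, largely because of the circuit simulation. Does the transition to polynomial precision occur at level $\log^{1+o(1)}(1/\epsilon)$?
- Theorems 1 and 2 match only up to a constant in the exponent. Can a family of polynomial size improve on the constant achieved by the Chow parameters?
- One round of statistical queries cannot learn LTFs under the uniform distribution with complexity $\mathrm{poly}(n/\epsilon)$. Can two?

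## References

[BDJ+98] A. Birkendorf, E. Dichterman, J. Jackson, N. Klasner, H. U. Simon. On restricted-focus-of-attention learnability of Boolean functions. *Machine Learning* 30, 1998.

[Bei94] R. Beigel. Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity* 4, 1994.

[BFKV98] A. Blum, A. Frieze, R. Kannan, S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica* 22, 1998.

[Cho61] C. K. Chow. On the characterization of threshold functions. *FOCS*, 1961.

[DaF20] Y. Dagan, V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*, 2020. arXiv:1911.04014.

[DDFS14] A. De, I. Diakonikolas, V. Feldman, R. A. Servedio. Nearly optimal solutions for the Chow Parameters Problem and low-weight approximation of halfspaces. *J. ACM* 61, 2014. Numbering follows arXiv:1206.0985.

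[DF19] A. Daniely, V. Feldman. Locally private learning without interaction requires separation. *NeurIPS*, 2019. arXiv:1809.09165.

[DIM26] I. Diakonikolas, G. Iakovidis, M. Ma. Near-optimal robust learning of halfspaces over the hypercube. arXiv:2612.31815, 2026.

[DK19] I. Diakonikolas, D. M. Kane. Degree-$d$ Chow parameters robustly determine degree-$d$ PTFs (and algorithmic applications). *STOC*, 2019.

[DV04] J. Dunagan, S. Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. *STOC*, 2004.

[Ess66] C. G. Esseen. On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrsch. Verw. Gebiete* 5, 1966.

[FT87] A. Frank, É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica* 7, 1987.

[Gol06] P. Goldberg. A bound on the precision required to estimate a Boolean perceptron from its average satisfying assignment. *SIAM J. Discrete Math.* 20, 2006.

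[Hås94] J. Håstad. On the size of weights for threshold gates. *SIAM J. Discrete Math.* 7, 1994.

[ISW03] Y. Ishai, A. Sahai, D. Wagner. Private circuits: securing hardware against probing attacks. *CRYPTO*, 2003.

[KLN+11] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? *SIAM J. Comput.* 40, 2011.

[MP69] M. Minsky, S. Papert. *Perceptrons*. MIT Press, 1969.

[OS11] R. O'Donnell, R. A. Servedio. The Chow Parameters Problem. *SIAM J. Comput.* 40, 2011.

[Per04] Y. Peres. Noise stability of weighted majority. arXiv:math/0412377, 2004.

[RSDG16] A. S. Rawat, Z. Song, A. G. Dimakis, A. Gál. Batch codes through dense graphs without short cycles. *IEEE Trans. Inform. Theory* 62, 2016.

[She19] A. A. Sherstov. The hardest halfspace. arXiv:1902.01765, 2019.

[TV09] T. Tao, V. Vu. Inverse Littlewood–Offord theorems and the condition number of random discrete matrices. *Ann. of Math.* 169, 2009.

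[Wen91] R. Wenger. Extremal graphs with no $C^4$'s, $C^6$'s, or $C^{10}$'s. *J. Combin. Theory Ser. B* 52, 1991.
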